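# The Limit of Contrastive Learning with Magnitude Pruning: From Hidden Neurons to Majority Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Masking the smallest neurons in the forward pass, while still updating all of them, has been proposed as a label-free remedy for imbalance in contrastive learning. The proposal rests on the premise that small neurons carry rare features. We ask which features actually own the masked neurons when training ends, and we answer by determining the limit of the algorithm at every pruning ratio. We study a wide bilateral-ReLU encoder trained from Gaussian initialization on noiseless long-tailed classes. The masked network converges to exactly the feature strengths obtained without pruning, and the returned network solves an explicit convex program. The premise can fail completely: at every ratio, in the limit of small initialization and small bias, the whole gain goes to the most frequent feature. Under heavy pruning there is a sharp threshold. Imbalanced features are equalized if and only if the bias is at least $1/\sqrt2$ times the neuron norm.

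## 1 Introduction

Contrastive learning is often applied to long-tailed data, where the absence of labels rules out ordinary re-weighting. Pruning offers a way around this. Pruned classifiers lose accuracy mainly on rare examples (Hooker et al., 2019), so a pruned encoder should incur a larger loss on such examples and learn more from them (Jiang et al., 2021).

Liao et al. (2026) analyze this idea for a Transformer-MLP encoder. Their algorithm masks a fraction $\alpha$ of the neurons when it computes the logits, updates every neuron, and returns the unmasked network. Their pruning theorem gives one-step growth bounds and the order of a minority coefficient at a prescribed time. It assumes that all masked neurons belong to one minority feature, which also restricts $\alpha$.

The mask, however, changes during training. Neurons that grow become visible and others are hidden in their place. Moreover, a rare feature may be carried by a few large neurons rather than by many small ones. This raises a question: *which features own the masked neurons once the algorithm has converged?* We make three **contributions**.

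**First, we determine the limit of the algorithm for every pruning ratio.** On long-tailed classes we prove convergence from Gaussian initialization, with no assumption on which neurons are masked. For the discrete algorithm at large finite width, the guarantee is uniform in time. A companion theorem treats general sign-symmetric data, starting from specialized neurons.

**Second, we show that pruning can amplify only the majority.** In the limit of small initialization and small bias, the most frequent feature is multiplied by an explicit factor $\Gamma(\alpha)>1$ and every other feature is unchanged.

**Third, we find the exact bias at which heavy pruning restores balance.** The threshold is $1/\sqrt2$, for all dimensions and all unequal frequencies.

### 1.1 Related Work

**Data Imbalance in Self-Supervised Learning:** Kang et al. (2021) observed that contrastive representations are more balanced than supervised ones. Jiang et al. (2021) introduced pruning to reduce the remaining imbalance. Nguyen et al. (2026) study optimal contrastive representations under imbalance, including minority collapse, without pruning. The closest work is Liao et al. (2026), who list a precise account of the pruning ratio as future work. We use their algorithm but none of their theorems.

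**Convergence Analysis of Masked Training:** For smooth objectives, Lin et al. (2020) show that dynamic pruning with feedback converges up to an error proportional to the squared norm of the pruned weights. In our setting that norm can exceed the norm of the retained weights, and we still identify both limits exactly. Straight-through updates have been interpreted as dual averaging (Bai et al., 2019; Tai et al., 2022), and continuous masks as mirror flows (Jacobs & Burkholz, 2024). Our Lyapunov function is of this mirror type. It combines the conditional value at risk (Rockafellar & Uryasev, 2000) with the logarithmic objective of Eisenberg & Gale (1959). Without pruning it reduces to the classical Lotka–Volterra function (Goh, 1977).

**Feature Learning Paradigm:** The bilateral-ReLU model of contrastive feature learning is due to Wen & Li (2021). Our use of homogeneity in wide networks follows Chizat & Bach (2018), whose optimality theorem assumes that the flow converges. Here convergence is proved, for an update that does not follow the gradient of the training loss.

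## 2 Problem Formulation and Algorithm

**Contrastive Learning Framework.** A sample consists of $L$ tokens in $\mathbb R^{d_1}$. An anchor $X$ comes with a positive $X_0=Y$ and $N\ge1$ negatives $X_1,\dots,X_N$. The negatives are independent copies of $Y$, independent of $(X,Y)$. The features $M_1,\dots,M_d$ are the first $d$ vectors of an orthonormal basis $M_1,\dots,M_{d_1}$. We write $w_k=\langle w,M_k\rangle$.

**Model Architecture.** The attention matrices are frozen at the identity, and the attention outputs are $\tilde x^{(1)},\dots,\tilde x^{(L)}$. A neuron computes
$$h_w(X)=\sum_{r=1}^L\mathrm{BReLU}_{\beta\|w\|}\big(\langle w,\tilde x^{(r)}\rangle\big),\qquad \mathrm{BReLU}_b(s)=(s-b)_+-(-s-b)_+, \tag{1}$$
with a fixed relative bias $\beta\in(0,1)$. This keeps the norm-proportional part of the bias schedule of Liao et al. As in their paper, $\nabla h_w$ is computed with the bias held fixed, unless we say otherwise.

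**Pruning Algorithm.** Fix a ratio $\alpha\in[0,1)$, a temperature $\tau>0$ and a weight decay $\lambda>0$. Each step has three parts.

1. Choose $\chi\in[0,1]^m$ with mean $1-\alpha$ to maximize $\sum_i\chi_i\|w_i\|^2$. This masks the smallest neurons, and fractional values are needed only for rounding.
2. Let $(\ell_s)_{s=0}^N$ be the softmax of the masked similarities $\frac1{m\tau}\sum_i\chi_ih_{w_i}(X)h_{w_i}(X_s)$.
3. Update every neuron:
$$w_i\leftarrow(1-\eta\lambda)w_i+\eta\,\mathbb E\Big[\Big(h_{w_i}(X_0)-\sum_{s=0}^N\ell_sh_{w_i}(X_s)\Big)\nabla h_{w_i}(X)\Big]. \tag{2}$$

This is the population form of Algorithm 1 and equation (5) of Liao et al. The factor $1/m$ can be absorbed into the initial scale.

Put $H_j(w)=\mathrm{BReLU}_{\beta\|w\|}(w_j)$. The *returned strength* and the *masked strength* of feature $j$ are
$$x_j=\frac1m\sum_iw_{ij}^2,\qquad v_j=\frac1m\sum_i\chi_i\frac{H_j(w_i)^2}{(1-\beta)^2}. \tag{3}$$
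A neuron is *pure* if it is a multiple of one feature. When all neurons are pure, $v_j$ is the part of $x_j$ that survives the mask.

## 3 Theoretical Analysis

### 3.1 Key Insights of the Findings

**(K1). The masked network compensates for pruning exactly.** Each feature grows until its visible neurons reach the strength $v_j^\star$ that it would have had without pruning. The whole gain $x_j-v_j^\star$ is therefore stored in masked neurons.

**(K2). The gain goes to features that are spread thinly.** With weak weight decay, InfoNCE gives rare and frequent features nearly the same total strength. A feature that captures more neurons then has smaller ones, and more of its strength lies under the mask.

**(K3). The bias controls competition for neurons.** If $\beta<1/\sqrt2$, two features can activate the same neuron, and the more frequent one has an advantage. If $\beta\ge1/\sqrt2$, there is no competition.

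| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $\alpha$ | pruning ratio | $\beta$ | relative bias |
| $v^\star$ | strengths without pruning | $x^\alpha$ | limiting returned strengths |
| $J$ | learned features | $\Lambda$ | $\sum_jv_j^\star$ |
| $B$ | profile of neuron sizes | $\theta$ | threshold on squared norms |

### 3.2 Assumptions

Assumption 3.1 makes the signs of the features uninformative and ties the update of a pure neuron to the loss.

**Assumption 3.1 (Symmetric Data).** The pair $(X,Y)$ has finite second moments. For every $k\le d_1$, its law is unchanged when $I-2M_kM_k^\top$ is applied to all tokens. There is $c_0>0$ such that $\langle\nabla h_w(X),M_j\rangle=c_0h_{M_j}(X)$ for all $j\le d$ and all nonzero $w\in\mathbb RM_j$.

The last condition holds with $c_0=1/(1-\beta)$ if $L=1$ and $\langle X,M_j\rangle\in\{0,\pm1\}$. If the bias is differentiated as well, it holds for all data with $c_0=1$, by homogeneity. That variant covers noisy multi-token sparse coding with independent fair signs.

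Let $\mathcal L(v)$ be the InfoNCE loss for the similarity $\sum_jv_jh_{M_j}(X)h_{M_j}(X')$. Define the convex $C^1$ function
$$F(v)=c_0\tau\mathcal L(v)+\lambda\sum_jv_j,\qquad v\in[0,\infty)^d.$$
Assumption 3.2 excludes features that lie exactly on the boundary of being learned.

**Assumption 3.2 (Nondegeneracy).** $F$ has a unique minimizer $v^\star$, and $\partial_jF(v^\star)>0$ for every $j$ outside $J=\{j:v_j^\star>0\}$.

Assumption 3.3 is the special case of Assumption 3.1 in which we follow training from a random start.

**Assumption 3.3 (Long-Tailed Classes).** We have $L=1$ and $d\ge2$. The sample $X=Y$ equals each of $\pm M_j$ with probability $p_j/2>0$, where $\sum_jp_j=1$. The neurons start independently from $\mathcal N(0,\sigma_0^2I_{d_1})$.

Definition 3.1 records how the strength of each feature is divided among neurons.

**Definition 3.1 (Profile and Pruned Limit).** A *profile* is a random vector $B\in[0,\infty)^d$ with at most one nonzero coordinate, such that each $B_j$ has mean one and no positive atom. Its *pruned limit* $x^\alpha$ is the vector $x\ge0$, supported on $J$, such that for some $\theta\ge0$,
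$$\mathbb E\big[x_jB_j\mathbf 1\{x_jB_j>\theta\}\big]=v_j^\star\quad(j\in J),\qquad \sum_j\Pr(x_jB_j>\theta)\le1-\alpha, \tag{4}$$
with equality in the last relation if $\theta>0$.

Lemma B.2 shows that $x^\alpha$ exists and is unique. Among vectors supported on $J$, it minimizes the convex function
$$\mathcal E(x)=\Psi(x)-\sum_{j\in J}v_j^\star\log x_j,\qquad \Psi(x)=\max_{0\le\chi\le1,\ \mathbb E\chi=1-\alpha}\mathbb E[\chi\langle x,B\rangle]. \tag{5}$$

### 3.3 Formal Theoretical Results

We say that the algorithm *settles at* $(v,x)$ if, for every $\varepsilon>0$, there are $T$ and $\eta_0>0$ such that for each fixed $\eta\le\eta_0$,
$$\lim_{m\to\infty}\Pr\Big(\sup_{n\ge T/\eta}\big(|v^{(n)}-v|+|x^{(n)}-x|\big)\le\varepsilon\Big)=1 .$$

#### 3.3.1 Vanilla Contrastive Learning

Lemma 3.1 shows that frequency decides whether a feature is learned, but has little effect on its strength when weight decay is weak. The proof is in Appendix C.

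**Lemma 3.1 (Strengths without Pruning).** Under Assumption 3.3, $\partial_jF(v)=\lambda-(1-\beta)g_j(v_j)$, where $g_j$ is smooth and decreases strictly from $p_jN/(N+1)$ to $0$. Hence
$$J=\{j:(1-\beta)p_jN/(N+1)>\lambda\},$$
and Assumption 3.2 holds unless equality occurs for some $j$. As $\lambda\to0$, every feature has $v_j^\star=\tau(1-\beta)^{-2}\log(1/\lambda)+O(1)$.

#### 3.3.2 Contrastive Learning with Pruning

Under Assumption 3.3, the infinite-width, continuous-time form of (2) is
$$\dot w=-\lambda w+\sum_{j\le d}g_j(v_j(t))H_j(w)M_j, \tag{6}$$
where the averages in (3) become expectations over $w(0)$. Theorem 3.1 shows that this flow converges and that the discrete algorithm stays near its limit. The proof is in Appendices C and D.

**Theorem 3.1 (Convergence at Every Pruning Ratio).** Let Assumptions 3.2 and 3.3 hold, and let $\alpha\in[0,1)$.

(a) Under (6), there is a profile $B$, with pruned limit $x^\alpha$, such that
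$$v(t)\to v^\star,\qquad x(t)\to x^\alpha .$$
Almost every neuron converges to a pure neuron, possibly zero, with $w_j(\infty)^2=x_j^\alpha B_j$.

(b) If $J=[d]$, the algorithm settles at $(v^\star,x^\alpha)$.

**Remark 1:** For $\alpha=0$ we have $x^0=v^\star$, so $v^\star$ is the limit of vanilla training. For every $\alpha$, we have $x_j^\alpha=0$ outside $J$. Pruning never recovers a feature that vanilla training loses.

Theorem 3.2 gives the same law for general data when pruning begins after the neurons have specialized. The proof is in Appendix D.

**Theorem 3.2 (General Data after Specialization).** Let Assumptions 3.1 and 3.2 hold. Draw the initial neurons independently from a law on pure neurons for which $B_j=w_j^2/\mathbb Ew_j^2$ defines a profile.

(a) For every $\alpha\in[0,1)$, the neurons remain pure and the algorithm settles at $(v^\star,x^\alpha)$.

(b) Let $n_j=\Pr(B_j>0)$, and suppose that the law of $n_jB_j$ given $B_j>0$ does not depend on $j$. If $j,l\in J$ and $v_j^\star/n_j\ge v_l^\star/n_l$, then
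$$x_j^\alpha/n_j\ge x_l^\alpha/n_l,\qquad x_j^\alpha/v_j^\star\le x_l^\alpha/v_l^\star .$$

**Remark 2:** Part (b) ranks the gains by strength *per neuron*. To learn whether pruning favors rare features, one must therefore know how training distributes the neurons.

The next two theorems settle this under Assumption 3.3. They use the *free flow*
$$\dot w=\sum_{j\le d}p_jH_j(w)M_j,\qquad w(0)\sim\mathcal N(0,I_{d_1}), \tag{7}$$
and the quantities
$$b_j^\circ=\lim_{t\to\infty}e^{-2(1-\beta)p_jt}w_j(t)^2,\qquad Z_j=\mathbb Eb_j^\circ\in(0,1].$$
The number $Z_j$ is a size-weighted count of the neurons captured by feature $j$. It depends only on $p$, $\beta$ and $d_1$.

Theorem 3.3 concerns a fixed pruning ratio. The proof is in Appendix E.

**Theorem 3.3 (Pruning: Amplifying the Majority).** Let Assumptions 3.2 and 3.3 hold, and fix $\alpha\in(0,1)$. As $\sigma_0\to0$, $x^\alpha$ converges to the pruned limit $\bar x$ of the profile $(b_j^\circ/Z_j)_j$.

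(a) Let $\omega$ be uniform on the unit sphere of $\mathbb R^{d_1}$. For every feature $l$,
$$0\le\bar x_l-v_l^\star\le\frac{\Lambda}{1-\alpha}\Pr\Big(|\omega_k|\le\frac{\beta p_k}{p_k-p_l}\ \text{ for all }k\text{ with }p_k>p_l\Big).$$

(b) Suppose that $p_1>p_l$ for all $l\ne1$, and that $\lambda<\min_jp_jN/(N+1)$. Let $\varphi$ be the standard normal density, and define $z$ by $\Pr(|\mathcal N(0,1)|\le z)=\alpha$. As $\beta\to0$,
$$\frac{\bar x_1}{v_1^\star}\to\Gamma(\alpha):=\frac1{1-\alpha+2z\varphi(z)}>1,\qquad \frac{\bar x_l}{v_l^\star}\to1\quad(l\ne1).$$

**Remark 3:** Since $\Gamma(\alpha)\to\infty$ as $\alpha\to1$, and vanilla strengths are nearly equal for small $\lambda$, pruning can turn an almost balanced representation into an arbitrarily imbalanced one. Thus the hypothesis of Liao et al. that the masked neurons are minority neurons does not follow from rarity alone. Their regime differs from ours, since it has noise, growing dimension, a bias schedule and a finite horizon.

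Theorem 3.4 concerns heavy pruning at any initial scale. The proof is in Appendix F.

**Theorem 3.4 (A Sharp Threshold in the Bias).** Let Assumption 3.3 hold with $J=[d]$.

(a) For all $j,l$, we have $x_j^\alpha/x_l^\alpha\to Z_j/Z_l$ as $\alpha\to1$.

(b) If $\beta\ge1/\sqrt2$, all the $Z_j$ are equal. Moreover, for every $\alpha$, the inequality $v_j^\star\ge v_l^\star$ implies $1\le x_j^\alpha/x_l^\alpha\le v_j^\star/v_l^\star$.

(c) If $\beta<1/\sqrt2$ and $p_j=\max_kp_k>\min_kp_k=p_l$, then $Z_j>Z_l$.

**Remark 4:** The limit in (a) does not depend on $\lambda$, $\tau$, $N$ or $\sigma_0$. Above the threshold, no ratio increases the imbalance between two features. Below it, Lemma 3.1 shows that for all small $\lambda$, sufficiently heavy pruning increases the majority-to-minority ratio.

## 4 Numerical Illustration

The table evaluates the limiting gains of Theorem 3.3(b). The entries come from the closed formula, and no simulations were run.

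| $\alpha$ | 0.3 | 0.5 | 0.7 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| most frequent feature | 1.01 | 1.08 | 1.28 | 2.28 | 11.8 |
| every other feature | 1 | 1 | 1 | 1 | 1 |

These gains matter for regularized probes. The limiting class representations are orthogonal. If they are rescaled to unit mean-square norm on balanced data, a ridge probe with penalty $\mu$ shrinks its prediction on class $j$ by the factor $\pi_j/(\pi_j+\mu)$, where $\pi_j=x_j/\sum_kx_k$. In the regime of the table, pruning worsens this shrinkage for every class except the most frequent.

## 5 Limitation

Convergence from random initialization is proved only for noiseless samples containing one feature. For general data we assume exact specialization, and for noise along the features we differentiate the bias. We use population gradients and fixed dimensions, and we give no bound on the required width. Deep encoders, weight-level masks and the two-branch method of Jiang et al. are outside our analysis, so the results do not contradict the gains reported on real data.

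## 6 Conclusion

In the models studied here, forward masking leaves the strengths of the visible network unchanged and adds hidden strength according to the convex program (5). The hidden strength goes to features carried by small neurons. When features compete for neurons, these can be the most frequent features, and pruning then creates imbalance. A natural next step is to study masks that account for how many neurons share a feature.

## References

- Y. Bai, Y.-X. Wang, E. Liberty. ProxQuant: Quantized neural networks via proximal operators. ICLR, 2019.
- L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
- E. Eisenberg, D. Gale. Consensus of subjective probabilities: The pari-mutuel method. Ann. Math. Statist., 1959.
- B. S. Goh. Global stability in many-species systems. American Naturalist, 1977.
- S. Hooker, A. Courville, G. Clark, Y. Dauphin, A. Frome. What do compressed deep neural networks forget? arXiv:1911.05248, 2019.
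- T. Jacobs, R. Burkholz. Mask in the mirror: Implicit sparsification. arXiv:2408.09966, 2024.
- Z. Jiang, T. Chen, B. Mortazavi, Z. Wang. Self-damaging contrastive learning. ICML, 2021.
- B. Kang, Y. Li, S. Xie, Z. Yuan, J. Feng. Exploring balanced feature spaces for representation learning. ICLR, 2021.
- H. Liao, Y. Zhou, S. Zhang, M. Wang, S. Zhang. Theoretical analysis of contrastive learning under imbalanced data: From training dynamics to a pruning solution. ICLR, 2026. arXiv:2602.10357.
- T. Lin, S. Stich, L. Barba, D. Dmitriev, M. Jaggi. Dynamic model pruning with feedback. ICLR, 2020.
- T. Nguyen, S. Aeron, D. R. Brown III, P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
- R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. Journal of Risk, 2000.
- H. L. Smith. *Monotone Dynamical Systems*. AMS, 1995.
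- K. S. Tai, T. Tian, S.-N. Lim. Spartan: Differentiable sparsity via regularized transportation. NeurIPS, 2022.
- Z. Wen, Y. Li. Toward understanding the feature learning process of self-supervised contrastive learning. ICML, 2021.

## A Overview of the Appendix and Proof Sketch

Appendix B treats pure neurons. All neurons of one feature grow by the same factor, and the masked strengths are the gradient of $\Psi$ in logarithmic coordinates. This makes (5) a Lyapunov function.

Appendix C reduces training from a random start to that case. No coordinate of any neuron grows faster than a pure neuron does, so their ratio is monotone, and its limit defines the profile. Appendix D handles finite width and step size.

Appendix E shows that the profile approaches that of the free flow. Appendix F compares features in the free flow, using a change of clock that makes the equal-frequency system order preserving.

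## B Notations and Lemmas

Fix a profile $B$ and put $\kappa=1-\alpha$. A *mask* is a random variable in $[0,1]$ with mean $\kappa$. For $a\in[0,\infty)^d$, let $S_a=\langle a,B\rangle$. Since $S_a$ has no positive atom, there is $\theta\ge0$ with $\Pr(S_a>\theta)\le\kappa$, and with equality if $\theta>0$. Every mask satisfies
$$\kappa\theta+\mathbb E(S_a-\theta)_+-\mathbb E[\chi S_a]=\mathbb E\big[|S_a-\theta|\,|\chi-\mathbf 1\{S_a>\theta\}|\big]. \tag{8}$$
The right side vanishes for the indicator of $\{S_a>\theta\}$, padded on $\{S_a=0\}$ if $\theta=0$. Hence every optimal mask agrees with this indicator on $\{S_a>0\}$. Define
$$V_j(a)=\mathbb E[a_jB_j\mathbf 1\{S_a>\theta\}].$$
Then $\Psi=\sum_jV_j$, and (4) says that $V(x)=v^\star$. Let $D=\{a\ge0:a_j>0\text{ for }j\in J\}$, and let $D_0$ be the set of vectors in $D$ supported on $J$.

**Lemma B.1 (Continuity of Masking).** The map $V$ is continuous. For every compact $A\subset[0,\infty)^d$ and $\delta>0$, there is $\zeta>0$ with the following property. Let $a\in A$, and let $S,C_1,\dots,C_d$ be defined jointly with a copy of $B$, with
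$$\mathbb E|S-S_a|+\sum_j\mathbb E|C_j-a_jB_j|\le\zeta .$$
Then every mask maximizing $\mathbb E[\chi S]$ satisfies $|\mathbb E[\chi C_j]-V_j(a)|\le\delta$.

*Proof.* Take a sequence of instances with $a^n\to a$, errors tending to zero, and optimal masks $\chi^n$. Then $\mathbb E[\chi^nS_a]\to\Psi(a)$. By (8), $\mathbb E[\chi^n\mid B]\to\mathbf 1\{S_a>\theta\}$ in probability on $\{S_a>0\}$. Since $a_jB_j$ is integrable and vanishes elsewhere, $\mathbb E[\chi^nC_j^n]\to V_j(a)$. The case of zero errors gives continuity, and compactness gives the uniform statement. ∎

On the relative interior of each face of the orthant, $(V_j(a)/a_j)_j$ is a continuous subgradient of the convex function $\Psi$. Hence $\Psi$ is $C^1$ there, with
$$a_j\partial_j\Psi(a)=V_j(a). \tag{9}$$

**Lemma B.2 (The Pruned Limit).** System (4) determines a unique $x^\alpha$, which minimizes $\mathcal E$ on $D_0$. It is continuous under $L^1$ convergence of profiles, and
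$$0\le x_j^\alpha-v_j^\star\le\Lambda\Pr(B_j>0)/\kappa. \tag{10}$$

*Proof.* The constant mask gives $\Psi(a)\ge\kappa\sum_ja_j$, so $\mathcal E$ has compact sublevel sets in $D$. It is strictly convex on $D_0$. By (9), its stationarity condition there is $V(a)=v^\star$. This proves existence and uniqueness.

Next, $x_j^\alpha-v_j^\star=\mathbb E[x_j^\alpha B_j\mathbf 1\{x_j^\alpha B_j\le\theta\}]\le\theta\Pr(B_j>0)$, and $\kappa\theta\le\Psi(x^\alpha)=\Lambda$. This proves (10).

If profiles converge in $L^1$ to a profile, (10) keeps their pruned limits in a compact subset of $D_0$. By Lemma B.1, every limit point solves $V=v^\star$. ∎

**Lemma B.3 (Stability).** For every compact $A_0\subset D$ and $\varepsilon>0$, there are a compact $A_1\subset D$ and numbers $\delta,T>0$ with the following property. Let $a:[0,t_1]\to(0,\infty)^d$ be Lipschitz, with $a(0)\in A_0$ and
$$\Big|\frac d{dt}\log a_j+2\partial_jF(V(a))\Big|\le\delta\quad\text{for all $j$ and almost all $t$}. \tag{11}$$
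Then $a(t)\in A_1$ throughout, and $|a(t)-x^\alpha|\le\varepsilon$ for $T\le t\le t_1$.

*Proof.* For $\mu\in(0,1]$, put
$$W(a)=\mathcal E(a)-\mathcal E(x^\alpha)+\mu\sum_{j\notin J}a_j .$$
Since $\Psi$ is coordinatewise nondecreasing, $W\ge0$ on $D$, with equality only at $x^\alpha$. Let $C$ be the maximum of $W$ on $A_0$ when $\mu=1$. Set $A_1=\{a\in D:\mathcal E(a)-\mathcal E(x^\alpha)\le C+1\}$.

By (9) and (11), while $a\in A_1$ we have $\dot W\le-2\Delta(a)+O(\delta)$, where
$$\Delta(a)=\langle V(a)-v^\star,\nabla F(V(a))\rangle+\mu\sum_{j\notin J}a_j\partial_jF(V(a)).$$
By convexity, the first term is at least $F(V(a))-F(v^\star)$, so it is positive unless $V(a)=v^\star$.

Where $\partial_jF(V(a))>0$ for all $j\notin J$, both terms are nonnegative, and both vanish only at $x^\alpha$. The rest of $A_1$ is compact, and $V\ne v^\star$ there by Assumption 3.2. On that set the first term is bounded below by a positive constant. Thus, for small $\mu$, we have $\Delta>0$ on $A_1\setminus\{x^\alpha\}$.

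Choose $\varepsilon'\in(0,1)$ such that $W\le\varepsilon'$ implies $|a-x^\alpha|\le\varepsilon$. Let $\Delta_0>0$ be a lower bound for $\Delta$ on $A_1\cap\{W\ge\varepsilon'\}$. For small $\delta$, we have $\dot W\le-\Delta_0$ on this set. Therefore $W$ never reaches $C+1$, and $W\le\varepsilon'$ after time $C/\Delta_0$. ∎

## C Proofs of Lemma 3.1 and Theorem 3.1(a)

### C.1 Proof of Lemma 3.1

Let $z$ and $z^s$ be the feature coordinates of $X$ and $X_s$. Then $h_w(X)=\langle H(w),z\rangle$, and the masked similarity is $z^\top Qz^s$, where $Q=\frac1m\sum_i\chi_iH(w_i)H(w_i)^\top$. Call coordinate $j\le d$ *active* if $|w_j|>\beta\|w\|$. Update (2) reads
$$w_j\leftarrow(1-\eta\lambda)w_j+\eta\mathbf 1\{j\text{ active}\}\sum_lG_{jl}(Q)H_l(w),\qquad G_{jl}=\mathbb E\Big[z_j\Big(z_l-\sum_s\ell_sz_l^s\Big)\Big]. \tag{12}$$
Coordinates $k>d$ only decay. The map $G$ is bounded and Lipschitz.

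If $Q=(1-\beta)^2\operatorname{diag}(v)$, then $G$ is diagonal by sign symmetry. Put $u=(1-\beta)^2v_j/\tau$, and let $N_+,N_0,N_-$ count the negatives with $z_j^s=1,0,-1$. Then
$$G_{jj}=g_j(v_j):=p_j\,\mathbb E\frac{N_0+2N_-e^{-u}}{(1+N_+)e^u+N_0+N_-e^{-u}}. \tag{13}$$
Differentiating the loss gives $\partial_jF=\lambda-(1-\beta)g_j$.

The derivative in $u$ of the fraction is minus the variance of $z_j^s$ under the weights $\ell_s$. This variance is positive with positive probability, so $g_j$ decreases strictly. Finally,
$$g_j(0)=p_jN/(N+1),\qquad e^ug_j\to p_j\mathbb E[N_0/(1+N_+)]\in(0,\infty)\quad(u\to\infty).$$
The remaining claims follow by solving $(1-\beta)g_j=\lambda$. ∎

### C.2 Useful Lemmas

Write $R=\|w(0)\|$ and $\omega=w/\|w\|$. The radius $R$ is independent of $\omega(0)$, and $\log R$ has a bounded positive density.

**Well-posedness.** Prescribe continuous rates $g_j(t)\in[0,1]$ in (6). The vector field is Lipschitz, positively homogeneous, and commutes with sign changes. Thus $w(t)=R\,\Phi_t(\omega(0))$, with $e^{-\lambda t}\le\|\Phi_t\|\le e^t$. The population matrix $Q$ is diagonal, so (12) indeed reduces to (6).

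If two maps $\Phi_t$ differ uniformly by $\varepsilon$, their logarithmic norms differ by $O(\varepsilon)$. For $\alpha>0$, so do their logarithmic thresholds. Since $u\mapsto\mathbb E[R^2\mathbf 1\{\log R>u\}]$ is Lipschitz, the resulting vectors $v$ differ by $O(\varepsilon)$. Picard iteration now gives a unique global solution of (6), with $v(t)$ locally Lipschitz.

**Comparison with a pure neuron.** Define
$$s_j(t)=\exp\int_0^t\big((1-\beta)g_j-\lambda\big),\qquad y_j=\frac{w_j}{s_j},\qquad \iota_j(w)=\min\Big\{\beta\Big(\frac1{|\omega_j|}-1\Big),\,1-\beta\Big\}.$$
Here $s_j$ is the growth factor of a pure neuron, and $\iota_j\ge0$ measures impurity. Since $H_j(w)=(1-\beta-\iota_j)w_j$,
$$\dot y_j=-g_j\iota_jy_j. \tag{14}$$
Hence $y_j(t)^2$ decreases to a limit $b_j\le w_j(0)^2$, pointwise and in $L^1$. Let $r_j=\|w-w_jM_j\|/|w_j|$.

**Lemma C.1 (Capture).** Let the rates be nonnegative. If $r_j(t_0)<\min\{\beta,\sqrt{1-\beta}\}$, then $r_j$ is nonincreasing after $t_0$, and
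$$b_j\ge y_j(t_0)^2\exp\big(-\beta r_j(t_0)^2/(1-\beta)\big).$$

*Proof.* In this cone, $j$ is the only active coordinate, so
$$\dot r_j=-g_j\Big(1-\beta\sqrt{1+r_j^2}\Big)r_j,\qquad \iota_j=\beta\Big(\sqrt{1+r_j^2}-1\Big). \tag{15}$$
Thus $\dot r_j\le-g_j(1-\beta)r_j/2$, and $g_j\iota_j\le g_j\beta r_j^2/2\le-\beta r_j\dot r_j/(1-\beta)$. Integrate this in (14). ∎

In particular, $\mathbb Eb_j>0$.

**Lemma C.2 (Specialization).** Suppose the rates are bounded below by a positive constant. Then $b_j>0$ implies $|\omega_j(t)|\to1$, and $B_j=b_j/\mathbb Eb_j$ is a profile.

*Proof.* If $b_j>0$, then $\int_0^\infty\iota_j<\infty$ by (14). The function $\iota_j$ is Lipschitz on the sphere, and $\omega(t)$ has bounded speed. Hence $\iota_j\to0$, which means $|\omega_j|\to1$. At most one $b_j$ can therefore be positive. Finally, $b_j$ is $R^2$ times a function of $\omega(0)$, so it has no positive atom. ∎

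Both lemmas also apply to the free flow (7).

### C.3 Proof of Theorem 3.1(a)

Let $P(t)=\max_\chi\mathbb E[\chi\|w(t)\|^2]$. This function is locally Lipschitz. Wherever it is differentiable, its derivative can be computed with an optimal mask held fixed. By Cauchy–Schwarz,
$$\dot P=-2\lambda P+2\sum_jg_j\mathbb E[\chi w_jH_j(w)]\le-2\lambda P+2\sqrt P\sum_jg_j(v_j)\sqrt{v_j}.$$
The last sum is bounded, because $g_j$ decays exponentially. Thus $P$ is bounded, and so are $\sum_jv_j\le P$ and $\mathbb E\|w\|^2\le P/\kappa$. The rates are therefore bounded below, and Lemma C.2 provides a profile $B$.

Put $a_j(t)=s_j(t)^2\mathbb Eb_j$. Then $a_j\le\mathbb Ew_j^2$ is bounded. For $j\in J$, we have $v_j\le s_j^2\sigma_0^2$, and $s_j$ increases whenever $v_j<v_j^\star$. Hence $s_j^2\ge\min\{1,v_j^\star/\sigma_0^2\}$. So $a(t)$ stays in a compact set $A_0\subset D$.

By Lemma C.2, $\iota_jy_j^2\to0$ pointwise. Dominated convergence shows that
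$$w_j^2-a_jB_j,\qquad \frac{H_j(w)^2}{(1-\beta)^2}-a_jB_j,\qquad \|w\|^2-\langle a,B\rangle$$
all tend to zero in $L^1$. Lemma B.1 gives $v(t)-V(a(t))\to0$.

Since $\frac d{dt}\log a_j=-2\partial_jF(v(t))$, condition (11) holds at late times for every $\delta>0$. Lemma B.3 yields $a(t)\to x^\alpha$. Consequently $v(t)\to v^\star$, $x(t)\to x^\alpha$, and $w_j(t)^2\to x_j^\alpha B_j$. Coordinates never change sign, so the neurons converge. ∎

## D Proofs of Theorems 3.2 and 3.1(b)

We use the following standard fact. The empirical law of independent copies of an integrable vector converges almost surely in Wasserstein-1 distance. A uniformly chosen member of the sample can thus be coupled to a copy of that vector with $L^1$ error tending to zero.

### D.1 Proof of Theorem 3.2

(a) Identity attention commutes with orthogonal maps. Reflection in $M_k$ therefore changes the sign of $h_{M_j}$ if $k=j$, and leaves it unchanged otherwise. For a pure network, reflecting all samples preserves every $\ell_s$. If $w\in\mathbb RM_j$ and $k\ne j$, the $M_k$-component of the integrand in (2) is odd under this reflection, so its mean is zero. By Assumption 3.1, the update is then
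$$w\leftarrow(1-\eta\partial_jF(v))w .$$

Thus $(w_{ij}^{(n)})^2=a_j^{(n)}B_{ij}$, where $a_j^{(0)}=\mathbb Ew_j^2$ and $a_j^{(n+1)}=a_j^{(n)}(1-\eta\partial_jF(v^{(n)}))^2$. The gradient of $F$ is bounded, by the moment assumption. Interpolate $\log a$ linearly between the times $n\eta$. Its slope is $-2\nabla F(v^{(n)})+O(\eta)$.

Apply Lemma B.3 with $A_0=\{a^{(0)}\}$. For large $m$, Lemma B.1 makes $|v^{(n)}-V(a^{(n)})|$ as small as we wish whenever $a^{(n)}\in A_1$. This holds on a single event whose probability tends to one. For small $\eta$, condition (11) then holds during the next step, so $a^{(n+1)}\in A_1$. By induction, (11) holds at all times, and Lemma B.3 proves the claim.

(b) Let $A$ have the common conditional law. Put $u_j=x_j^\alpha/n_j$ and $q(u)=\mathbb E[A\mathbf 1\{uA>\theta\}]$. Then (4) reads $v_j^\star/n_j=u_jq(u_j)$. The function $q$ is nondecreasing, and it is positive at $u_j$ and $u_l$. Hence $u_j\ge u_l$, and the gains satisfy $1/q(u_j)\le1/q(u_l)$. This argument uses only (4). ∎

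### D.2 Proof of Theorem 3.1(b)

**Step 1: bounded times.** Let $\bar w_i(t)$ solve (6) from $w_i^{(0)}$, with the infinite-width rates. Put
$$e_n=\max_i\|w_i^{(n)}-\bar w_i(n\eta)\|/\|w_i^{(0)}\|.$$
Fix a time horizon. In this step, constants may depend on the horizon, and $o_P(1)$ refers to $m\to\infty$ with $\eta$ fixed.

While $e_n$ is below a small constant, the logarithmic norms in the two systems differ by at most $Ce_n$, and so do their empirical quantiles. The law of $\log\|\bar w(t)\|$ has a bounded positive density. By the Glivenko–Cantelli theorem, the finite and infinite-width masks differ on a fraction at most $Ce_n+o_P(1)$ of the neurons. These neurons are near the threshold, so their norms are bounded. The law of large numbers gives
$$\|Q^{(n)}-(1-\beta)^2\operatorname{diag}v(n\eta)\|\le Ce_n+o_P(1).$$
Comparing (12) with an Euler step of (6), we obtain $e_{n+1}\le(1+C\eta)e_n+C\eta^2+o_P(1)$. Hence $e_n\le C\eta+o_P(1)$ up to the horizon.

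**Step 2: a late starting time.** Apply Lemma B.3 with $A_0$ a compact neighborhood of $x^\alpha$ in $D=(0,\infty)^d$. Fix a small $\zeta>0$. Call a neuron *good* at time $t_0$ if $r_j(\bar w(t_0))<\zeta$ for some $j\le d$, and *bad* otherwise. By Appendix C, for all sufficiently large $t_0$ we have $a(t_0)\in A_0$ and
$$\mathbb E\Big[\sum_{j\le d}|y_j(t_0)^2-b_j|+\sum_{k>d}w_k(t_0)^2+\mathbf 1_{\rm bad}\sum_{j\le d}y_j(t_0)^2\Big]<\zeta. \tag{16}$$
Take $t_0=n_0\eta$ in a fixed unit interval of such times. By Step 1, for small $\eta$ and with probability tending to one, the finite network at step $n_0$ satisfies the empirical form of (16) with bound $2\zeta$. Its good neurons have $r_j<2\zeta$.

Starting from $s_j(t_0)$, define
$$s_j^{(n+1)}=s_j^{(n)}\big(1-\eta\lambda+\eta(1-\beta)G_{jj}(Q^{(n)})\big),\qquad y_{ij}=w_{ij}/s_j,\qquad a_j=s_j^2\,\mathbb Eb_j .$$
From now on, constants depend on $A_1$ and the model, but not on $\zeta,\eta,m$ or $t_0$.

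**Step 3: all later times.** We prove three statements by induction on $n\ge n_0$.

- (i) $a^{(n)}\in A_1$.
- (ii) Each good neuron keeps $r_j<2\zeta$, and its $|y_{ij}|$ stays between $e^{-C\zeta^2}$ and $1$ times its value at step $n_0$.
- (iii) For every neuron, $\max_{j\le d}|y_{ij}|$ has not increased.

Assume these hold through step $n$. By (i) and (iii), $Q$ is bounded and the $s_j$ are comparable. Only bad neurons contribute off-diagonal entries to $Q$, so these entries are $O(\zeta)$. Therefore $G=\operatorname{diag}(g_j(v_j))+O(\zeta)$, and $G_{jj}\ge g_0$ for a constant $g_0>0$.

If a neuron has at most one active coordinate, (12) has no cross terms. Then
$$y_{ij}\leftarrow y_{ij}\Big(1-\frac{\eta G_{jj}\iota_j}{1-\eta\lambda+\eta(1-\beta)G_{jj}}\Big),$$
which preserves (iii). For a good neuron, each step also divides $r_j$ by at least $1+\eta g_0(1-\beta)/2$. Since $\iota_j\le r_j^2$, the sum of $\eta\iota_j$ over all steps so far is $O(\zeta^2)$. This preserves (ii).

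If a neuron has two or more active coordinates, then $\omega_j^2\le1-\beta^2$ for every $j$. Hence every $\iota_j$ is at least a constant $\iota_0>0$. The new value of $|y_{ij}|$ is at most
$$(1-\eta g_0\iota_0/2)|y_{ij}|+C\eta\zeta\max_l|y_{il}|.$$
For small $\zeta$, this preserves (iii).

Finally, let $B_i$ be the profile value belonging to $w_i^{(0)}$. By (16) and (i)–(iii), the three differences displayed in Appendix C.3 have empirical $L^1$ norm $O(\zeta)$ at step $n$. Lemma B.1 makes $|v^{(n)}-V(a^{(n)})|$ arbitrarily small when $\zeta$ is small and $m$ is large. The interpolated $\log a$ has slope $-2\nabla F(v^{(n)})+O(\zeta+\eta)$. Thus (11) holds through the next step, and Lemma B.3 preserves (i).

This closes the induction. Lemma B.3 and the estimate $x^{(n)}=a^{(n)}+O(\zeta)$ complete the proof. ∎

## E Proof of Theorem 3.3

**Lemma E.1 (Approach to the Free Flow).** Couple (6) and (7) through $w(0)/\sigma_0$. If $\sigma_0\to0$ with $\alpha$ fixed, or $\alpha\to1$ with $\sigma_0$ fixed, then $b_j/\sigma_0^2\to b_j^\circ$ in $L^1$.

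*Proof.* In both limits, $v_j(t)\le e^{2t}\max_\chi\mathbb E[\chi R^2]\to0$ uniformly on bounded intervals. Thus the rates converge to $p_jN/(N+1)$. Given the rates, $y/\sigma_0$ and $\omega$ do not depend on $\lambda$ or $\sigma_0$. They therefore converge at every fixed time to those of (7), run at speed $N/(N+1)$.

Monotonicity in (14) gives $\limsup b_j/\sigma_0^2\le b_j^\circ$. If $b_j^\circ>0$, the free trajectory has $r_j\to0$. Applying Lemma C.1 at a large fixed time gives $\liminf b_j/\sigma_0^2\ge b_j^\circ$. Dominated convergence finishes the proof. ∎

Lemmas E.1 and B.2 give $x^\alpha\to\bar x$.

**Proof of (a).** In the free flow, $\log|w_k|$ grows at rate $\rho_k=p_k(1-\beta/|\omega_k|)_+$. We have
$$\frac d{dt}\log|\omega_k|=\rho_k-\sum_{i\le d}\omega_i^2\rho_i .$$
This is nonnegative whenever $\rho_k$ is maximal. Hence $\max_k\rho_k$ is nondecreasing in time.

If $b_l^\circ>0$, Lemma C.2 shows that this maximum tends to $(1-\beta)p_l$. Therefore $\rho_k(0)\le p_l$ for all $k$. When $p_k>p_l$, this means $|\omega_k(0)|\le\beta p_k/(p_k-p_l)$. The probability in (a) thus bounds $\Pr(b_l^\circ>0)$, and (10) gives the claim.

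**Proof of (b).** As $\beta\to0$, each $v_j^\star$ has a finite positive limit. For $l\ne1$, the probability in (a) tends to zero. Hence $\Pr(b_l^\circ>0)\to0$ and $\bar x_l/v_l^\star\to1$.

Let $p'=\max_{l\ne1}p_l$, and fix $w(0)$ with $w_1(0)\ne0$. In the free flow,
$$\frac d{dt}\log r_1\le p'-p_1\Big(1-\beta\sqrt{1+r_1^2}\Big).$$
For small $\beta$, this gives $r_1(t)\le r_1(0)e^{-(p_1-p')t/2}$. Since $\iota_1\le\beta r_1^2/2$, equation (14) yields $b_1^\circ\to w_1(0)^2$, pointwise and in $L^1$.

In particular, $\Pr(b_1^\circ>0)\to1$, so eventually $\theta>0$. The other features own a vanishing fraction of the neurons. By (4), $\Pr(\bar x_1b_1^\circ/Z_1>\theta)\to1-\alpha$.

The ratio $v_1^\star/\bar x_1$ is the largest value of $\mathbb E[\chi b_1^\circ/Z_1]$ over $\chi\in[0,1]$ whose mean equals this probability. Such a maximum is continuous in the mean, and in the integrand with respect to $L^1$. Therefore
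$$v_1^\star/\bar x_1\to\int_{|u|>z}u^2\varphi(u)\,du=1-\alpha+2z\varphi(z).\qquad∎$$

## F Proof of Theorem 3.4

**Proof of (a).** Put $a_j=x_j^\alpha/\mathbb Eb_j$. By Lemma E.1, it suffices to show that $a_j/a_l\to1$.

Fix $\varepsilon\in(0,1)$. We always have $b_j\le R^2$. By Lemma C.1, $b_j\ge(1-\varepsilon)R^2$ on a set of initial directions of probability $c_\varepsilon>0$, independent of $\alpha$. Let $t_j=\theta/a_j$. By (4),
$$c_\varepsilon\Pr\big((1-\varepsilon)R^2>t_j\big)\le1-\alpha,$$
so $t_j\to\infty$. Define $U(t)=\mathbb E[R^2\mathbf 1\{R^2>t\}]/t$. The first equation in (4) gives
$$c_\varepsilon U\big(t_j/(1-\varepsilon)\big)\le v_j^\star/\theta\le U(t_j).$$
The function $U$ is decreasing, and the Gaussian tail gives $U((1+\varepsilon)t)/U(t)\to0$.

If $t_l>(1+\varepsilon)t_j/(1-\varepsilon)$ along a sequence of ratios tending to one, these bounds would force $v_l^\star/v_j^\star=0$, which is false. Letting $\varepsilon\to0$ and exchanging $j$ and $l$ gives $t_l/t_j\to1$.

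**Proof of (b).** For any $\beta$, an inactive coordinate stays inactive, because
$$\frac d{dt}\log|\omega_j|\le g_j(1-\beta/|\omega_j|)_+ .$$
Such a coordinate has $b_j=0$.

If $\beta\ge1/\sqrt2$, at most one coordinate is active. When $j$ is initially active, (15) therefore holds for all time, and $r_j\to0$. Changing variables in (14) gives
$$b_j=w_j(0)^2\exp\Big(-2\int_0^{r_j(0)}\frac{\beta(\sqrt{1+r^2}-1)}{r(1-\beta\sqrt{1+r^2})}\,dr\Big).$$
This expression does not involve the rates. All the $b_j$ thus have the same law, and so do all the $b_j^\circ$. The $Z_j$ are equal, and the inequalities follow from the proof of Theorem 3.2(b) with equal $n_j$.

**Proof of (c).** We use Kamke's comparison theorem (see Smith, 1995, Chapter 3). Let $f$ be locally Lipschitz on the positive orthant, with $f_k$ nondecreasing in every coordinate other than the $k$th. If $\dot q\le f(q)$, $\dot{\tilde q}\ge f(\tilde q)$ and $q(0)\le\tilde q(0)$, then $q\le\tilde q$ while both exist.

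By sign symmetry, take all initial coordinates positive, and set $p_k=0$ for $k>d$. Fix a feature $i$ and define
$$q_k=w_k/w_i\quad(k\ne i),\qquad c=\beta\sqrt{1+|q|^2}.$$
Feature $i$ is active exactly when $c<1$. If $c$ ever reaches $1$, then $b_i^\circ=0$. While $c<1$, use the clock $du=p_ic\,dt$. The free flow becomes
$$\frac{dq_k}{du}=\frac{p_k}{p_i}\Big(\frac{q_k}c-1\Big)_++q_k\Big(1-\frac1c\Big). \tag{17}$$
If $c<1$ for all time, then $u\to\infty$, and (14) gives
$$b_i^\circ=w_i(0)^2\exp\Big(-2\int_0^\infty(1-\beta/c)\,du\Big). \tag{18}$$

Let $b_i^{=}$ be the same quantity when all $d$ frequencies are equal. In that case the right side of (17) is
$$f_k(q)=\max\{q_k-1,\ q_k(1-1/c)\}\quad(k\le d),\qquad f_k(q)=q_k(1-1/c)\quad(k>d).$$
These expressions are nondecreasing in $c$, so Kamke's theorem applies.

For the majority feature $i=j$, equation (17) gives $dq/du\le f(q)$. If $b_j^=>0$, the equal-frequency solution has $c<1$ forever, and the true solution lies below it. By (18), $b_j^\circ\ge b_j^=$.

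For the minority feature $i=l$, we have $dq/du\ge f(q)$. If $b_l^\circ>0$, the equal-frequency solution lies below the true one, so $b_l^=\ge b_l^\circ$. Permutation symmetry now gives
$$Z_j\ge\mathbb Eb_j^==\mathbb Eb_l^=\ge Z_l .$$

It remains to show that the first inequality is strict. Start (7) at $M_j+M_l$. Since $\beta<1/\sqrt2$, both coordinates are active, and
$$\dot w_j-\dot w_l=(p_j-p_l)(1-\beta\sqrt2)>0 .$$
At a small time $t_1>0$, coordinate $j$ is active and strictly largest. By continuity, the same holds for all starting points in a neighborhood of $M_j+M_l$.

From any such state at time $t_1$, the equal-frequency system with $i=j$ satisfies $dq_k/du\le-\delta q_k$. Here $\delta=\min\{1-\max_kq_k,\ 1/c-1\}>0$, evaluated at that state. The integral in (18) is then finite, and comparison from time $t_1$ gives $b_j^\circ>0$.

The neighborhood contains a set of positive measure in the positive orthant on which $w_j(0)<w_l(0)$. Started from such a point, the equal-frequency flow preserves this inequality, so $b_j^==0$ by Lemma C.2. Hence $Z_j>\mathbb Eb_j^=\ge Z_l$. ∎
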